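# The Limits of Debiasing from Pooled Moments under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the mean of a regression over a target population can be estimated from full-sample moments. The setting follows Chernozhukov et al. (2023). There are $T$ training and $N=O(T)$ target observations, the dictionary and the density ratio are bounded, and the projection of the regression on the dictionary is approximately sparse with index $\zeta>1/2$. We call an estimator *pooled* if it uses the training outcomes only through their sum of squares and their cross products with the dictionary, and the target sample only through the dictionary means. The debiased lasso without cross-fitting is pooled.

Let $d$ bound the projection error of the regression. Under eigenvalue and growth conditions, we show that the best worst-case error of a pooled estimator is $N^{-1/2}+d^{1/3}T^{-4\zeta/(6\zeta+3)}$, up to a factor $T^{o(1)}$. For comparable sample sizes and $d$ vanishing more slowly than any power of $N$, the threshold for root-$N$ pooled estimation is therefore $\zeta=3/2$. With one sample split, every $\zeta>1/2$ suffices. It follows that the normality theorem without cross-fitting in Chernozhukov et al. (2023) needs a further hypothesis when the projection error is nonzero, and that no other pooled estimator can dispense with one.

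## 1 Introduction

A regression fitted in one population is often averaged over another. When the regression is regularized, the average is biased, and a weighted mean of training residuals is added as a correction. The weights and residuals may come from different folds of the data, or from the whole sample. The second option is attractive because it needs only a Gram matrix, a vector of cross products and a vector of target means.

Chernozhukov, Newey, Newey, Singh and Syrgkanis (2023), hereafter CNNSS, analyse both options. Their Theorem 2 states that the full-sample lasso version is root-$N$ asymptotically normal when the projection of the regression on the dictionary has sparse approximation index $\zeta>1/2$. It asks for no sparsity of the Riesz representer. When the representer lies in the span of the dictionary, it also asks for no rate on the projection error of the regression. The index $1/2$ cannot be lowered even by estimators that see all the data (Bradic et al., 2019), so the theorem suggests that pooling the data into moments costs nothing.

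We show that pooling can cost a power of the sample size, and we find the power. Write $s=T^{1/(2\zeta+1)}$ for the effective sparsity and $d$ for the projection error. For bounded, well-conditioned dictionaries whose size is $\exp(N^{o(1)})$, and $T$ at most polynomial in $N$, the optimal error of a pooled estimator is
$$N^{-1/2}+d^{1/3}(s/T)^{2/3},$$
up to a factor $T^{o(1)}$. Our main result is the lower bound. It holds even if the estimator sees every training covariate, the noise is standard normal, and the density ratio is exactly linear in the dictionary. The CNNSS estimator attains the bound once its penalties are retuned; when $T\asymp N$, the Riesz penalty is increased.

Two further results put the bound in context. An estimator that forms cross products from only half of the training sample is root-$N$ consistent throughout the same model, so the loss is caused by pooling. We also give one fixed pair of populations, with a regression that is approximately sparse of every order, on which the penalties of CNNSS yield an arbitrarily slow polynomial rate along a sequence of sample sizes.

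Lower bounds for functionals of sparse regressions include those of Cai and Guo (2017), Bradic et al. (2019) and, for general loadings, Xie and Huang (2026). They apply to estimators with access to all the data. In correctly specified models, $s\ll T^{1/2}$ suffices for debiasing with dense weights, up to logarithms (Javanmard and Montanari, 2014; Athey et al., 2018). Our bound moves this boundary to $s\ll T^{1/4}$ for pooled estimators when $T\asymp N$ and $d=N^{-o(1)}$. Bühlmann and van de Geer (2015) justify the debiased lasso under random design and misspecification by assuming a sparse representer. Li et al. (2022) prove lower bounds for summary data in which the Gram matrix comes from a different sample, whereas here the whole design is observed.

The mechanism we exploit is known. Using an observation both in a weight and in a residual creates an own-observation bias (Newey and Robins, 2018). For misspecified least squares this bias is of order $p/T$, and it can be reduced by corrections computed from individual records (Cattaneo et al., 2019; Chang et al., 2023; Lin et al., 2024). Those works analyse particular estimators. Our contribution is to show that no function of the pooled moments removes the bias, and to determine how much of it survives under sparsity.

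## 2 The model and theory

### 2.1 Parameter of interest and pooled estimators

We observe training data $(Y_t,X_t)$, $t\le T$, and target covariates $Z_i$, $i\le N$. Sample averages are denoted by $E_T$ and $E_N$. The parameter is the leading example of CNNSS,
$$\theta_0=E\{\gamma_0(Z)\},\qquad \gamma_0(X)=E(Y\mid X).$$
Its Riesz representer $\alpha_0$ is the density of the law of $Z$ with respect to that of $X$. We write $\|\cdot\|_2$ for the mean square norm under the law of $X$, and $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for vector norms.

For a dictionary $b(x)\in\mathbb R^p$, define
$$Q=E\{b(X)b(X)^\top\},\qquad M=E\{b(Z)\},$$
$$\hat Q=E_T\{b(X)b(X)^\top\},\qquad \hat\mu=E_T\{b(X)Y\},\qquad \hat M=E_N\{b(Z)\}.$$
Let $\gamma_N=b^\top\beta$ and $\alpha_N$ be the least squares projections of $\gamma_0$ and $\alpha_0$ on $b(X)$. Put $\varepsilon_n=\{\ln(p)/n\}^{1/2}$. Laws and dictionaries may change with $N$, while $K\ge32$ and $\zeta>1/2$ are fixed.

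**Assumption 1 (Sampling).** The two samples are independent, and each is independent and identically distributed. As $N\to\infty$, $N=O(T)$, $\ln T=O(\ln N)$, $p\geq2$ and $\ln p=N^{o(1)}$.

**Assumption 2 (Regularity).** The functions $|b_j|$, $\alpha_0$, $|\gamma_0|$ and $E(Y^4\mid X)$ are at most $K$. The eigenvalues of $Q$ lie in $[1/K,K]$.

**Assumption 3 (Approximately sparse projection).** We have $|\beta|_2\le K$. For each integer $t\ge1$, $\beta$ is within Euclidean distance $Kt^{-\zeta}$ of a vector with at most $t$ nonzero entries.

**Assumption 4 (Projection errors).** For a given sequence $d=d_N\in[0,1]$, $\|\gamma_0-\gamma_N\|_2\le d$. Moreover, $\|\gamma_0-\gamma_N\|_2\|\alpha_0-\alpha_N\|_2\le N^{-1/2}$.

Our rates are expressed through
$$s=T^{1/(2\zeta+1)},\qquad \kappa=\frac{2\zeta-1}{2\zeta+1},\qquad \Delta=d^{1/3}(s/T)^{2/3}.$$
These definitions give $s^2/T=T^{-\kappa}$.

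**Definition 1 (Pooled estimator).** An estimator is *pooled* if it is a measurable, possibly randomized, function of $X_1,\dots,X_T$, $\hat\mu$, $E_T(Y^2)$ and $\hat M$.

**Example 1 (Debiased lasso without cross-fitting).** The estimator in Section 2.4 of CNNSS is
$$\hat\theta=\hat M^\top\hat\beta+\hat\rho^\top(\hat\mu-\hat Q\hat\beta),\tag{1}$$
where
$$\hat\beta\in\arg\min_x\,(x^\top\hat Qx-2\hat\mu^\top x+2r_\gamma|x|_1),\qquad \hat\rho\in\arg\min_x\,(x^\top\hat Qx-2\hat M^\top x+2r_\alpha|x|_1).$$
It is pooled for all penalty levels. CNNSS take both penalties to satisfy
$$\varepsilon_N=o(r),\qquad r=o(N^c\varepsilon_N)\ \text{ for every }c>0.\tag{2}$$

**Example 2 (Other learners and weights).** Estimator (1) remains pooled if $\hat\beta$ is replaced by ridge, post-lasso, square-root lasso or best subset regression, tuned from the statistics in Definition 1. The vector $\hat\rho$ may be chosen by any rule based on those statistics, including cross-validation over the training covariates.

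Cross-fitting, the jackknife, weights outside the span of the dictionary, and methods that use individual target records generally fall outside Definition 1.

### 2.2 Lower bound for pooled estimators

**Theorem 1 (Lower bound).** Let $T$ grow as in Assumption 1, suppose $\Delta\ge N^{-1/2}$, and fix $c>0$. There are dictionaries that contain the constant function, with $p=o(N/\ln N)$, and families $\mathcal P_N$ of laws satisfying Assumptions 1–4, such that
$$\liminf_{N\to\infty}\ \inf_{\tilde\theta\ \mathrm{pooled}}\ \sup_{P\in\mathcal P_N}P\big(|\tilde\theta-\theta_0|\ge T^{-c}\Delta\big)\ge\frac12 .$$
Throughout $\mathcal P_N$, $\alpha_0=\alpha_N$, the vector $M$ is the same, $\sup|\gamma_0-\gamma_N|=o(d)$, and $Y-\gamma_0(X)$ is standard normal and independent of $X$. The smallest eigenvalue of $\hat Q$ is bounded away from zero with probability tending to one, uniformly over $\mathcal P_N$.

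When $\Delta<N^{-1/2}$, the parametric lower bound takes over. It follows from the two-point method with $X$ uniform on $\{-1,1\}$, $b(x)=(1,x)^\top$, $\gamma_0(x)=x$ and $\alpha_0(x)=1\pm x/(4N^{1/2})$.

To explain the construction, divide the covariate space into $k$ cells, each containing two types of unit. The dictionary fits one slope per cell. We draw the probabilities of the types at random. The regression for each type is then tied to the probability of the *other* type, with opposite signs for the two. If a cell contains $n_1$ and $n_2$ units of the two types, its cross product has conditional mean proportional to
$$n_1n_2-n_2n_1=0.$$
This makes it possible to hide the sign of the regression from the pooled moments. Yet the population slopes have a nonzero average, which can be of order $dk/T$.

These slopes have a dense coefficient vector. A random $s$-sparse vector can imitate it as long as the slopes are smaller than $s/(kT)^{1/2}$. The two limits $dk/T$ and $s/(kT)^{1/2}$ meet at $\Delta$.

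### 2.3 Attaining the bound via lasso

For the upper bound we use a weaker form of Assumption 7 of CNNSS. The laws in Theorem 1 satisfy it.

**Assumption 5 (Restricted eigenvalue).** There is $c>0$ such that, for each sequence $s'=o(N/\ln p)$, the following holds with probability tending to one: $v^\top\hat Qv\ge c|v_J|_2^2$ whenever $|J|\le s'$ and $|v_{J^c}|_1\le3|v_J|_1$.

**Theorem 2 (Matching upper bound).** Suppose Assumptions 1–5 hold, $\varepsilon_T=o(r_\gamma)$, $r_\gamma\le1$ and $\varepsilon_N=o(r_\alpha)$. Then estimator (1) satisfies
$$\hat\theta-\theta_0=O_p\big(N^{-1/2}+r_\alpha r_\gamma^{\kappa}+d\,\varepsilon_T^2/r_\alpha^2\big).\tag{3}$$

a) If $r_\gamma=\varepsilon_T\ln T$ and $r_\alpha=\max\{\varepsilon_N\ln T,\ d^{1/3}s^{-1/3}T^{-1/6}\}$, the error is $O_p(N^{-1/2}+T^{o(1)}\Delta)$.

b) Suppose $d\to0$, and that the last two terms in (3) and the product in Assumption 4 are $o(N^{-1/2})$. Suppose also that $\|b^\top\rho-\alpha_0\|_2^2+r_\alpha|\rho|_1\to0$ for some sequence $\rho$. Then
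$$\hat\theta=E_N\{\gamma_0(Z)\}+E_T[\alpha_0(X)\{Y-\gamma_0(X)\}]+o_p(N^{-1/2}).$$

The second term in (3) is the imbalance left by the Riesz penalty. The third is the own-observation bias, and $r_\alpha^{-2}$ plays the role of the number of cells. Theorem 1 shows that no pooled estimator improves on this tradeoff by a power of $T$. Part b) gives conditions that restore the expansion behind the normal limit in CNNSS.

**Corollary 1 (Sparsity threshold).** Let $T\asymp N^\upsilon$ with $\upsilon\ge1$, let $d=N^{-o(1)}$, and put $\zeta^*=3/(8\upsilon-6)$. If $1/2<\zeta<\zeta^*$, no pooled estimator is root-$N$ consistent along all sequences satisfying Assumptions 1–5. If $\zeta>\max(1/2,\zeta^*)$, estimator (1) is root-$N$ consistent along all of them, with
$$r_\gamma=\varepsilon_T\ln T,\qquad r_\alpha=\max(\varepsilon_N,N^{1/4}\varepsilon_T)\ln T.$$

For comparable samples, $\zeta^*=3/2$ and the Riesz penalty is $N^{-1/4+o(1)}$, compared with $N^{-1/2+o(1)}$ in (2). The threshold falls to $1/2$ only when $\upsilon$ reaches $3/2$. These penalties do not depend on $\zeta$ or $d$.

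### 2.4 Comparison with one sample split

We next check that the model itself permits root-$N$ estimation. Let $n=\lfloor T/2\rfloor$, $\eta=\varepsilon_N\ln T$ and $e_0=0\in\mathbb R^p$. For $t=1,\dots,n$, applying $\sinh$ coordinatewise, set
$$u_t=\frac{\sinh(\eta e_{t-1})}{\sum_j\cosh(\eta e_{t-1,j})},\qquad \rho_t=\frac{K^2u_t}{\max(|u_t|_2,\eta)},\qquad e_t=e_{t-1}+\hat M-b(X_t)b(X_t)^\top\rho_t .$$
Let $\bar\rho=n^{-1}\sum_t\rho_t$. This is exponential weighting of moment violations, as in Gupta et al. (2022), followed by online-to-batch averaging (Cesa-Bianchi et al., 2004).

Define $\hat\theta_{\rm split}$ by (1), with $\bar\rho$ in place of $\hat\rho$. Compute $\hat Q$, $\hat\mu$ and $\hat\beta$ from observations $n+1,\dots,T$, using $r_\gamma=\varepsilon_T\ln T$.

**Proposition 1 (Root-$N$ benchmark).** Under Assumptions 1–4, $\hat\theta_{\rm split}-\theta_0=O_p(N^{-1/2})$.

This estimator also uses a single vector of cross products, and it ignores half of the outcomes. For $T\asymp N$, $d=N^{-o(1)}$ and $\zeta<3/2$, it nevertheless beats every pooled estimator by a power of $N$ in the worst case.

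## 3 An example with fixed populations

Assumption 8 of CNNSS places $\gamma_0$ in the limit of the spans of the dictionaries. In line with their accompanying text and their Assumption 9, we read it as saying that the projection error tends to zero. If it is instead taken to require an error of exactly zero for large $N$, then $d=0$ and our negative results do not apply.

On the first reading, the laws in Theorem 1 meet the hypotheses of their Theorem 2 whenever $N/T$ converges. Those laws vary with $N$, as CNNSS allow. For the penalties (2), failure also occurs with fixed populations, however large $\zeta$ is.

**Theorem 3 (Slow convergence at fixed populations).** Fix an integer $q\ge3$. There are a training law, a target law, a uniformly bounded orthonormal sequence $b_1,b_2,\dots$, and a sequence of sample sizes $N=T\to\infty$ with dictionaries $(b_1,\dots,b_p)$, $p\sim N^{1-1/q}$, with the following properties.

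a) The functions $\alpha_0$ and $\gamma_0$ are bounded and the noise is standard normal. Assumption 3 holds for every $\zeta$, with $K$ depending on $\zeta$. Also $\|\gamma_0-\gamma_N\|_2\to0$, $\|\alpha_0-\alpha_N\|_2=O(1/N)$ and $\|\hat Q-I\|_{\rm op}=o_p(1)$.

b) For all penalties satisfying (2), estimator (1) has $|\hat\theta-\theta_0|=N^{-1/q+o_p(1)}$.

c) For the same penalties, the plug-in estimator has $\hat M^\top\hat\beta-\theta_0=O_p(N^{-1/2+c})$ for every $c>0$.

Part a) and (2) give Assumptions 1 and 3–9 of CNNSS along this sequence, while part b) contradicts a root-$N$ normal limit. The term responsible is $E_T\{(\gamma_0-\gamma_N)(b^\top\hat\rho-\alpha_N)\}$, called $T_3''$ in their proof. Part c) shows that the correction is itself the source of the bias in this example.

## 4 Discussion

When the regression is exactly linear in the dictionary, pooled moments support root-$N$ debiasing for every $\zeta>1/2$. Under Assumptions 1–5, a projection error $d$ adds $d^{1/3}(s/T)^{2/3}$ to the worst-case error, up to a factor $T^{o(1)}$. Better learners cannot avoid this term as long as they read the same moments. An analyst confined to those moments can reach the bound by retuning the penalties. An analyst who can request cross products from half of the sample can remove the term.

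Nothing here conflicts with Theorem 1 of CNNSS, which uses cross-fitting and a product rate condition. We have not determined the subpolynomial factors, or what happens at $\zeta=\zeta^*$.

## A Proof of Theorem 1

Throughout the appendices, $C$ denotes a constant that does not depend on $N$, inequalities are asserted for large $N$, and TV is total variation distance. We compare two priors by matching moments, a method of Lepski et al. (1999) and Cai and Low (2011).

### A.1 Moment matching

**Lemma 1 (Elementary facts).** Fix an integer $q\geq1$.

a) There is $c_q>0$ such that, whenever $\max_{l\le q}|x_l|\le c_q$, some density on $[-1,1]$ has $l$th moment equal to that of the uniform density plus $x_l$, for $l=1,\dots,q$.

b) If $U$ and $U'$ have the same first $q$ moments and $z$ is an independent standard normal variable, then ${\rm TV}(U+z,U'+z)\le C(E|U|^{q+1}+E|U'|^{q+1})$.

c) Noncentral chi-squared laws satisfy ${\rm TV}\{\chi^2_n(\nu),\chi_n^2(\nu')\}\le|\nu-\nu'|n^{-1/2}$.

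*Proof.* For a), choose polynomials $\phi_1,\dots,\phi_q$ with $\int_{-1}^1y^{l'}\phi_l(y)\,dy=1_{l=l'}$ for $0\le l'\le q$. The function $1/2+\sum_lx_l\phi_l$ is the required density when $c_q$ is small.

For b), expand the translated normal density to order $q$ in the shift. The remainder at shift $u$ has $L^1$ norm at most $C|u|^{q+1}$, and the polynomial terms cancel on taking expectations.

For c), $\chi_n^2(\nu)$ is the mixture of $\chi^2_{n+2J}$ with $J$ Poisson of mean $\nu/2$. Couple the two Poisson variables so that $E|J-J'|=|\nu-\nu'|/2$. The density ratio of $\chi^2_{l+2}$ to $\chi_l^2$ is $x/l$, so their distance is at most $l^{-1/2}$. The triangle inequality gives the claim. ∎

### A.2 The two priors

Fix $0<\delta<c/2$ and an integer $q\ge2$ with $q\delta>1$ and $q\kappa>2$. Put $k_0=(s^2T/d^2)^{1/3}$, so that
$$\Delta=dk_0/T=s(k_0T)^{-1/2}.$$
Let $k$ be the power of two in $[k_0,2k_0)$. Since $d\le1$ and $\Delta\ge N^{-1/2}$,
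$$\max(s,T^{1/3})\le k\le2NT^{-\kappa}.\tag{4}$$
Define
$$m=T/k,\quad a=(\ln T)^2,\quad \tau=T^{-2\delta}\Delta,\quad d_*=T^{-\delta}d,\quad h=T^{-1/2-\delta},\quad \omega=s/(2k).$$
Then
$$m\ge T^\kappa/C,\qquad \tau m\le T^{-\delta}d_*,\qquad \tau k^{-1/2}\le4T^{-\delta}\omega h.\tag{5}$$

**Dictionary.** A covariate value is either one of two points $o_1,o_2$, or a triple $(j,i,w)$. Here $j\in\{0,1\}^{\log_2k}$ is a cell, $i\in\{1,2\}$ is a type, and $w\in[1,2]$.

Let $\chi$ range over the $k$ Walsh characters $j\mapsto(-1)^{j\cdot j'}$, and let $\chi_0\equiv1$. The dictionary consists of the constant $1$ and the functions $b_\chi(j,i,w)=w\chi(j)$, which are set to zero at $o_1,o_2$. Thus $p=k+1$.

**Law of $w$.** Let $F_1$ and $F_2$ be the laws of $w=1+u/(q+1)$, where the integer $u$ has generating function
$$\frac{1+z}2\Big\{\Big(\frac{1+z}2\Big)^q\pm\Big(\frac{1-z}2\Big)^q\Big\},\tag{6}$$
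with the plus sign for $F_1$. Both laws have mean $3/2$.

Put $v_i=1/E_{F_i}(1/w)\in[1,2]$. Since $1/w=\int_0^1x^{u/(q+1)}dx$, (6) gives $v_1<v_2$. Define probability laws $P_i(dw)=v_iF_i(dw)/w$. They satisfy
$$E_{P_i}(w)=v_i,\qquad E_{P_i}(w^2)=3v_i/2.$$

**Training and target covariates.** Draw independent unit-scale gamma variables: $\lambda_{ji}$ with shape $a$, $\lambda_o$ with shape $2ka$, and $G$ with shape $T+4ka$. Let $\pi$ be the vector $\lambda$ divided by its sum, and put $g_{ji}=G\pi_{ji}$.

The covariate $X$ equals each of $o_1,o_2$ with probability $\pi_o/2$. It has cell and type $(j,i)$ with probability $\pi_{ji}$, and then $w\sim P_i$. The target law is given by
$$\alpha_0(j,i,w)=\frac{w}{k(\pi_{j1}v_1+\pi_{j2}v_2)},\qquad \alpha_0(o_1)=\alpha_0(o_2)=0 .$$
This function lies in the span of the dictionary. Under the target law the cell is uniform, and $w\sim F_i$ given $(j,i)$. So $M$ has entry $1$ for the constant, $3/2$ for $\chi_0$, and zero elsewhere.

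**Projection error.** By Lemma 1a), draw independent and identically distributed $\xi_j\in[-1,1]$ with $E(\xi_j)=c_q$ and $E(\xi_j^l)=0$ for odd $3\le l\le q$. Set
$$c_{j1}=\tau\xi_j(g_{j2}-a),\qquad c_{j2}=-\tau\xi_j(g_{j1}-a),$$
$$f_j=\frac23\,\frac{\pi_{j1}c_{j1}+\pi_{j2}c_{j2}}{\pi_{j1}v_1+\pi_{j2}v_2}=\frac23\,\tau a\,\xi_j\,\frac{g_{j2}-g_{j1}}{v_1g_{j1}+v_2g_{j2}} .\tag{7}$$
Define $D(j,i,w)=c_{ji}/w-f_jw$. By the choice of $f_j$, the function $wD$ integrates to zero over each cell. Hence $D$ is orthogonal to every $b_\chi$.

Let $A_1$ and $A_2$ be the integrals of $D$ and $D^2$ over all the cells, under the training law. At $o_1$ and $o_2$, give $D$ the two values
$$-A_1/\pi_o\pm\{(d_*^2-A_2-A_1^2/\pi_o)_+/\pi_o\}^{1/2}.$$
Then $D$ is also orthogonal to the constant.

**Sparse coefficients.** Put $\bar\beta_\chi=k^{-1}\sum_jf_j\chi(j)$, so that $\sum_\chi\bar\beta_\chi b_\chi=f_jw$ on cell $j$. Let $U$ be zero with probability $1-\omega$ and uniform on $[-h,h]$ otherwise.

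For $|x|\le h$, the $l$th moments of $x+U$ and $U$ differ by at most $l|x|(2h)^{l-1}$. Lemma 1a) therefore gives $c'\in(0,1)$ with the following property. If $|x|\le c'\omega h$, there is a law $\Pi_x$ on $[-h,h]$ that has mass $1-\omega$ at zero and the same first $q$ moments as $x+U$. For larger $|x|$, let $\Pi_x$ be the law of $x+U$.

Given $(\lambda,G,\xi)$, draw $\beta_\chi\sim\Pi_{\bar\beta_\chi}$ independently for $\chi\ne\chi_0$. Set $\beta_{\chi_0}=\bar\beta_{\chi_0}$, and give the constant function coefficient zero. For $\chi\ne\chi_0$, the difference $\beta_\chi-\bar\beta_\chi$ is always bounded by $2h$, and its first $q$ conditional moments are those of $U$.

**Outcomes.** For $\sigma\in\{-1,1\}$, let
$$\gamma_0=\sigma(D+b^\top\beta),\qquad Y=\gamma_0(X)+\text{independent standard normal noise}.$$
The projection of $\gamma_0$ has coefficients $\sigma\beta$ and error $\sigma D$. We call $(\lambda,G,\xi,\beta)$ the latent variables. Each value of $\sigma$ defines one prior.

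### A.3 Regularity and separation

**Lemma 2 (Separated priors).** There are $c_1>0$ and an event $\mathcal G$ for the latent variables, with probability tending to one, on which $\sigma\theta_0\le-c_1\tau$ and the law has all the regularity properties listed in Theorem 1.

*Proof.* There are three steps.

1. *Separation.* Since $\alpha_0$ is in the span of the dictionary, $\theta_0=\sigma M^\top\beta=(3/2)\sigma k^{-1}\sum_jf_j$. By (7), $f_j$ depends only on $\xi_j$ and $y_j=(\lambda_{j2}-\lambda_{j1})/(\lambda_{j1}+\lambda_{j2})$. So the $f_j$ are independent and identically distributed, with $|f_j|\le\tau a$.

   The variable $y_j$ is symmetric with variance $1/(2a+1)$. Put $\bar v=(v_1+v_2)/2$ and $v'=(v_2-v_1)/2>0$. Then
$$E(f_j)=\frac23\tau ac_qE\Big(\frac{y_j}{\bar v+v'y_j}\Big)=-\frac23\tau ac_qv'E\Big(\frac{y_j^2}{\bar v^2-v'^2y_j^2}\Big)\le-\frac{c_qv'}{18}\tau .$$
   The average of the $f_j$ has standard deviation at most $\tau ak^{-1/2}=o(\tau)$, which proves the separation.

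2. *The event.* Besides the separation, let $\mathcal G$ require that
$$\frac1{8k}\le\pi_{ji}\le\frac1{2k}\ \text{ for all }j,i,\qquad \frac14\le\pi_o\le\frac34,\qquad G\le2T,\qquad \max_{\chi\ne\chi_0}|\bar\beta_\chi|\le c'\omega h,$$
   and that $\beta$ has at most $s$ nonzero entries.

   The first three requirements hold with probability tending to one by gamma tail bounds, since $a/\ln k\to\infty$ and $ka=o(T)$. For $\chi\ne\chi_0$, $\bar\beta_\chi$ has mean zero. Hoeffding's inequality gives $\max_{\chi\neq\chi_0}|\bar\beta_\chi|\le\tau ak^{-1/2}\ln T$ with probability tending to one, and this is $o(\omega h)$ by (5). On that event, the number of nonzero $\beta_\chi$ with $\chi\neq\chi_0$ is binomial with mean at most $s/2$. Hence $P(\mathcal G)\to1$.

3. *Regularity.* On $\mathcal G$ we have $|b_\chi|\le2$, $\alpha_0\le8$ and $g_{ji}\le m$. Thus $|D|\le3\tau m=o(d_*)$ on the cells. It follows that
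$$\|D\|_2=d_*,\qquad \sup|D|\le3d_*.\tag{8}$$
   Also $|\beta|_1\le\tau a+sh\to0$, so $|\gamma_0|\le1$ and $E(Y^4\mid X)\le10$. The entries of $\beta$ other than $\beta_{\chi_0}$ have Euclidean norm at most $s^{1/2}h\le s^{-\zeta}$. As $\beta$ is $s$-sparse, Assumption 3 follows.

   For a vector $(x_0,x)$, put $\varphi=\sum_\chi x_\chi b_\chi$ and $L=\|x_0+\varphi\|_2^2$. Parseval's identity gives $3|x|_2^2/8\le\|\varphi\|_2^2\le3|x|_2^2$. The points $o_1,o_2$ give $x_0^2\le4L$, and so $\|\varphi\|_2^2\le2L+2x_0^2\le10L$. Therefore the eigenvalues of $Q$ lie in $[1/32,6]$.

   Finally, let $n_{ji}$ count the training units of cell $j$ and type $i$, and let $n_o$ count those at $o_1,o_2$. By binomial tail bounds and (5), the event
$$\mathcal E=\{m/16\le n_{ji}\le m\text{ for all }j,i;\ \ n_o\ge T/8\}$$
   has probability tending to one, uniformly on $\mathcal G$. On $\mathcal E$, the argument just given for $Q$ bounds the eigenvalues of $\hat Q$ from below. ∎

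### A.4 Indistinguishability

**Lemma 3 (Pooled statistics hide the sign).** After averaging over the latent variables, the laws of $\{X_1,\dots,X_T,\hat\mu,E_T(Y^2),\hat M\}$ under $\sigma=1$ and $\sigma=-1$ are at total variation distance $o(1)$.

*Proof.* We repeatedly replace a conditional law by one at distance $o_p(1)$. By bounded convergence, each replacement changes the joint law by $o(1)$. Write $\mathbf X=(X_1,\dots,X_T)$. Its law does not depend on $\sigma$, and we may assume $\mathbf X\in\mathcal E$.

1. *Target means.* The vector $\hat M$ is determined by the target cell counts $N_j$ and the sums of $u$ within cells. The counts are uniform multinomial, whatever the latent variables. By (4), $\min_jN_j\ge N/(2k)$ with probability tending to one.

   Given the counts and latent variables, the sums are independent. By (6), the sum in cell $j$ has generating function
$$\Big(\frac{1+z}2\Big)^{N_j}\Big\{\Big(\frac{1+z}2\Big)^q+t_j\Big(\frac{1-z}2\Big)^q\Big\}^{N_j}$$
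   for some $|t_j|\le1$. Replace $t_j$ by zero in one factor at a time.

   The $\ell_1$ norm of the coefficients of a polynomial is submultiplicative. For $(1-z)\{(1+z)/2\}^l$, this norm is twice the largest binomial probability, hence at most $Cl^{-1/2}$. Taking $l=\lfloor N_j/q\rfloor$, each replacement costs at most $CN_j^{-q/2}$. The total cost is at most $CN(N/k)^{-q/2}\le CT^{1-q\kappa/2}\to0$. We may therefore treat $\hat M$ as independent of everything else, with a law free of $\sigma$.

2. *Orthogonal coordinates.* Regard $Y$, $D$ and the dictionary functions as vectors in $\mathbb R^T$. Let $B$ be the matrix with columns $b_\chi$, and let $\mathsf P$ project onto its column space.

   Let $S_j$ and $W_j$ be the sums of $w_t^2$ and $w_t$ over the training units in cell $j$. On $\mathcal E$, $m/8\le S_j\le8m$. The vectors $e_j=S_j^{-1/2}(w_t1_{t\in\text{cell }j})_t$ are an orthonormal basis of the column space, and
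$$BB^\top=\sum_jkS_je_je_j^\top\preceq8T\,\mathsf P.\tag{9}$$

   Let $e_*$ be the unit vector proportional to $\mathbf 1-\mathsf P\mathbf 1$. Given $\mathbf X$, the statistics $\hat\mu$ and $E_T(Y^2)$ are functions of $\mathsf PY$, $e_*^\top Y$ and the residual sum of squares $R$. Given also the latent variables, these three are independent, with
$$e_*^\top Y\sim\mathcal N(\sigma e_*^\top D,1),\qquad R\sim\chi^2_{T-p}(\nu),\qquad \nu=|D|_2^2-|\mathsf PD|_2^2-(e_*^\top D)^2 .$$
   Define
$$H_j=e_j^\top(D+B\bar\beta)=\tau S_j^{-1/2}\,\xi_j\{n_{j1}(g_{j2}-a)-n_{j2}(g_{j1}-a)\}.\tag{10}$$
   Then $e_j^\top D=H_j-f_jS_j^{1/2}$.

3. *The cancellation.* Given $\mathbf X$, the vector $\pi$ is Dirichlet with parameters $a+n_{ji}$ and $2ka+n_o$. These sum to $T+4ka$, which is the shape of the independent variable $G$. Consequently, given $\mathbf X$, the $g_{ji}$ are independent gamma variables with shapes $a+n_{ji}$, and they are independent of $\xi$.

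   The expression in braces in (10) thus has conditional mean $n_{j1}n_{j2}-n_{j2}n_{j1}=0$. With the choice of $\xi_j$, this shows that all odd conditional moments of $H_j$ up to order $q$ vanish. The pairs $(H_j,f_j)$ are conditionally independent across cells. The $l$th absolute central moment of $g_{ji}$ is at most $Cm^{l/2}$, so for each fixed $l$,
$$E(|H_j|^l\mid\mathbf X)\le C(\tau m)^l.\tag{11}$$

4. *The intercept.* We have $|\mathbf 1-\mathsf P\mathbf 1|_2^2\ge n_o\ge T/8$, and
$$(\mathbf 1-\mathsf P\mathbf 1)^\top D=\sum_tD(X_t)-\sum_jW_jS_j^{-1/2}H_j+\sum_jW_jf_j .$$
   Given latent variables in $\mathcal G$, the first sum has mean zero and variance $Td_*^2$. Given $\mathbf X$, the second has mean zero and variance at most $CT(\tau m)^2$, because $\sum_jW_j^2/S_j\le T$.

   Given the latent variables, the third is a sum of $T$ independent terms bounded by $2\tau a$. By (7), its mean is
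$$\frac23T\tau a\,\frac{\sum_j\xi_j(\lambda_{j2}-\lambda_{j1})}{\lambda_o+\sum_{j,i}\lambda_{ji}}=O_p\{T\tau(a/k)^{1/2}\}=O_p(T^{1/2}\tau m).$$
   Here the sum in the numerator has mean zero and variance at most $2ka$, and the denominator is $4ka\{1+o_p(1)\}$.

   All three sums are $o_p(T^{1/2})$, so $e_*^\top D=o_p(1)$. We may replace $e_*^\top Y$ by an independent standard normal variable.

5. *The sum of squares.* By (8), $|D|_2^2=Td_*^2+o_p(T^{1/2})$. Given $\mathbf X$, $|\mathsf PD|_2^2=\sum_j(H_j-f_jS_j^{1/2})^2$ is a sum of independent terms. Since $|f_j|S_j^{1/2}\le C\tau m$, (11) bounds its conditional variance by $Ck(\tau m)^4=o(T)$.

   Thus $\nu=\nu_0(\mathbf X)+o_p(T^{1/2})$, where $\nu_0(\mathbf X)=\{Td_*^2-E(|\mathsf PD|_2^2\mid\mathbf X)\}_+$. By Lemma 1c), we may draw $R$ from $\chi^2_{T-p}\{\nu_0(\mathbf X)\}$. This law involves neither $\sigma$ nor the latent variables.

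6. *The cross products.* Only $\mathsf PY$ remains. Omit the zero coefficient of the constant from $\beta$. By (9), $\mathsf PY$ has the conditional law of
$$\sigma\Big[\sum_jH_je_j+B\{\beta-\bar\beta+(8T)^{-1/2}z\}+z'\Big],$$
   where $z\sim\mathcal N(0,I_k)$ and $z'\sim\mathcal N\{0,\mathsf P-BB^\top/(8T)\}$ are independent.

   Condition on $(\mathbf X,\lambda,G,\xi)$. For each $\chi\ne\chi_0$, replace $\beta_\chi-\bar\beta_\chi$ by an independent copy $U_\chi$ of $U$. By Lemma 1b), the total cost is at most $Ck(T^{1/2}h)^{q+1}\le CT^{1-q\delta}\to0$.

   Recombine the Gaussian terms and use the symmetry of $U$. Given $\mathbf X$, the resulting law is that of
$$\sum_j(\sigma H_j+z_j)e_j+\sum_{\chi\ne\chi_0}U_\chi b_\chi ,$$
   where the $z_j$ are standard normal and all the $H_j$, $z_j$ and $U_\chi$ are independent. By Step 3, $H_j$ and $-H_j$ share their first $q$ moments. Lemma 1b) and (11) bound the distance between the two signs by $Ck(\tau m)^{q+1}\le CT^{1-2q\delta}\to0$. ∎

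### A.5 Main result

*Proof of Theorem 1.* Let $\mathcal P_N$ consist of the laws obtained from latent variables in $\mathcal G$ and either sign. For a pooled estimator $\tilde\theta$, let $\varrho=\sup_{\mathcal P_N}P(|\tilde\theta-\theta_0|\ge c_1\tau)$.

Consider the test that declares $\sigma=1$ when $\tilde\theta<0$. By Lemma 2, its error probability under each prior is at most $\varrho+o(1)$. By Lemma 3, the two error probabilities sum to at least $1-o(1)$. Neither remainder depends on $\tilde\theta$, so $\varrho\ge1/2-o(1)$ uniformly over pooled estimators. Finally, $c_1\tau\ge T^{-c}\Delta$ because $2\delta<c$. ∎

## B Proofs of Theorem 2 and Corollary 1

### B.1 Preliminaries

From now on, $D=\gamma_0-\gamma_N$, $\epsilon=Y-\gamma_0(X)$ and $\hat g=E_T(bD)$.

Summing Assumption 3 over dyadic blocks shows that $|\beta|_1\le C$, and that the entries of $\beta$ outside the $t$ largest have $\ell_1$ norm at most $Ct^{1/2-\zeta}$. In particular $D$ is bounded. Since $\|\alpha_0\|_2^2\le K$ and $M=E(\alpha_0b)$, we also have $|M|_2\le K$.

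For any square integrable function $W$ of one training observation, symmetrization and the maximal inequality for Rademacher sums give
$$E\,|E_T(bW)-E(bW)|_\infty\le C\varepsilon_T\{E(W^2)\}^{1/2}.\tag{12}$$
In the same way, $|\hat M-M|_\infty=O_p(\varepsilon_N)$, and the largest entry of $|\hat Q-Q|$ is $O_p(\varepsilon_T)$.

Substituting $\hat\mu=\hat Q\beta+E_T(b\epsilon)+\hat g$ in (1) gives
$$\hat\theta=E_N\{\gamma_0(Z)\}-E_N\{D(Z)\}+(\hat M-\hat Q\hat\rho)^\top(\hat\beta-\beta)+\hat\rho^\top E_T(b\epsilon)+\hat\rho^\top\hat g.\tag{13}$$
Because $D$ is orthogonal to the dictionary and $\alpha_0$ is bounded,
$$E_N\{D(Z)\}=E\{(\alpha_0-\alpha_N)D\}+O_p(\|D\|_2N^{-1/2}).\tag{14}$$
So the first two terms of (13) sum to $\theta_0+O_p(N^{-1/2})$.

The next lemma is the usual lasso bound, proved here for completeness.

**Lemma 4 (Lasso rate).** Under Assumptions 1–3, if $\varepsilon_T=o(r_\gamma)$ and $r_\gamma\le1$, then $|\hat\beta-\beta|_1=O_p(r_\gamma^\kappa)$.

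*Proof.* Write $r=r_\gamma$ and $v=\hat\beta-\beta$. By (12), $|\hat\mu-\hat Q\beta|_\infty\le r/2$ with probability tending to one. Optimality of $\hat\beta$ then gives
$$v^\top\hat Qv+2r|\hat\beta|_1\le r|v|_1+2r|\beta|_1 .$$
Hence $|v|_1\le4|\beta|_1\le C$. Also, for any index set $S$,
$$v^\top\hat Qv+r|v|_1\le4r|v_S|_1+4r|\beta_{S^c}|_1 .$$
The entrywise bound on $\hat Q-Q$ gives $v^\top\hat Qv\ge|v|_2^2/K-r|v|_1/2$ with probability tending to one. Moreover $4r|v_S|_1\le|v|_2^2/K+4Kr^2|S|$. Thus $|v|_1\le8Kr|S|+8|\beta_{S^c}|_1$. Take $S$ to index the $\min(p,\lceil r^{-2/(2\zeta+1)}\rceil)$ largest entries of $\beta$. ∎

### B.2 Main results

*Proof of Theorem 2.* Write $r=r_\alpha$. We work on the event $|\hat M-M|_\infty\le r/4$, whose probability tends to one.

1. *A comparison vector.* Let $\rho_*$ minimize $x^\top Qx-2\hat M^\top x+2r|x|_1$, and put $\alpha_*=b^\top\rho_*$. This vector is independent of the training sample. Comparing objective values gives, for every $\rho$,
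$$\|\alpha_*-\alpha_0\|_2^2\le\|b^\top\rho-\alpha_0\|_2^2+3r|\rho|_1 .\tag{15}$$
   Taking $\rho=0$ shows that $\|\alpha_*\|_2$ and $|\rho_*|_2$ are bounded.

   The first-order condition is $\hat M-Q\rho_*=rz$, where $z$ is a subgradient of $|\cdot|_1$ at $\rho_*$. Let $J=\{j:|z_j|\ge1/2\}$. For $j\in J$ we have $|(M-Q\rho_*)_j|\ge r/4$. Since $|M-Q\rho_*|_2\le C$, it follows that $|J|\le Cr^{-2}=o(N/\ln p)$.

2. *Distance to $\hat\rho$.* Let $e=|(\hat Q-Q)\rho_*|_\infty$. By (12), applied conditionally on the target sample, $e=O_p(\varepsilon_T)$. So we may assume $e\le r/4$.

   Moving from $\rho_*$ to $\rho_*+v$ changes the objective that defines $\hat\rho$ by
$$v^\top\hat Qv+2v^\top(\hat Q-Q)\rho_*+2r(|\rho_*+v|_1-|\rho_*|_1-z^\top v).$$
   Each coordinate contributes a nonnegative amount to the last parenthesis. For $j\notin J$ we have $\rho_{*j}=0$, and the contribution is at least $|v_j|/2$. Whenever the change is nonpositive, therefore,
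$$v^\top\hat Qv+(r/2)|v_{J^c}|_1\le2e|v_J|_1 .$$
   This implies $|v_{J^c}|_1\le|v_J|_1$. Assumption 5 then gives $|v|_1\le Ce|J|$ and $v^\top\hat Qv\le Ce^2|J|$. In particular a minimizer exists, and $v=\hat\rho-\rho_*$ satisfies
$$|v|_1=O_p(\varepsilon_T/r^2),\qquad v^\top\hat Qv=o_p(1).$$

3. *The remaining terms of (13).* The first-order condition for $\hat\rho$ gives $|\hat M-\hat Q\hat\rho|_\infty\le r$. By Lemma 4, the third term is $O_p(rr_\gamma^\kappa)$.

   The vector $v$ depends only on covariates. Given all covariates, $v^\top E_T(b\epsilon)$ has mean zero and variance at most $Cv^\top\hat Qv/T$. So the fourth term equals $E_T(\alpha_*\epsilon)+o_p(T^{-1/2})$.

   By (12), $|\hat g|_\infty=O_p(d\varepsilon_T)$. So the fifth term equals $E_T(\alpha_*D)+O_p(d\varepsilon_T^2/r^2)$.

   Given the target sample, $E_T(\alpha_*\epsilon)$ and $E_T(\alpha_*D)$ have mean zero and variance at most $C/T$. This proves (3).

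4. *Part a).* Here $r_\gamma^\kappa=sT^{-1/2+o(1)}$. Therefore $r_\alpha r_\gamma^\kappa\le o(N^{-1/2})+T^{o(1)}\Delta$ and $d\varepsilon_T^2/r_\alpha^2\le\Delta\ln p$.

5. *Part b).* By (15), $\|\alpha_*-\alpha_0\|_2=o_p(1)$. The averages $E_T\{(\alpha_*-\alpha_0)\epsilon\}$ and $E_T(\alpha_*D)$ have conditional variance at most $C(\|\alpha_*-\alpha_0\|_2^2+d^2)/T$, so both are $o_p(N^{-1/2})$. The same holds for (14). Substituting in (13) gives the expansion. ∎

*Proof of Corollary 1.* We have $s/T\asymp N^{-2\upsilon\zeta/(2\zeta+1)}$. The exponent $2\upsilon\zeta/(2\zeta+1)$ is increasing in $\zeta$ and equals $3/4$ at $\zeta^*$. If $\zeta<\zeta^*$, then $\Delta$ exceeds $N^{-1/2}$ by a power of $N$, and Theorem 1 applies with $c$ small.

If $\zeta>\max(1/2,\zeta^*)$, the stated penalties give $d\varepsilon_T^2/r_\alpha^2=o(N^{-1/2})$ and
$$r_\alpha r_\gamma^\kappa\le N^{o(1)}\max(N^{-1/2}T^{-\kappa/2},\,N^{1/4}s/T)=o(N^{-1/2}).$$
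The claim follows from (3). ∎

## C Proof of Proposition 1

*Proof.* Condition on a target sample with $|\hat M-M|_\infty\le\eta$, an event whose probability tends to one. We have $\eta\to0$ and $\ln p=O(n\eta^2)$. Let $y_t=e_t-e_{t-1}$, and let $\mathcal F_t$ be generated by the target sample and $X_1,\dots,X_t$.

1. *Increments.* Since $|u_t|_1\le1$, we have $|\rho_t|_1\le K^2/\eta$ and $|\rho_t|_2\le K^2$. Thus $\eta|y_t|_\infty\le C$ and $E(y_{tj}^2\mid\mathcal F_{t-1})\le C$.

   If $|u_t|_2\ge\eta$, then $u_t^\top Q\rho_t\ge K|u_t|_2\ge u_t^\top M$. Otherwise $u_t^\top M\le K\eta$ and $u_t^\top Q\rho_t\ge0$. In both cases
$$u_t^\top E(y_t\mid\mathcal F_{t-1})=u_t^\top(\hat M-Q\rho_t)\le(K+1)\eta .$$

2. *Population balance.* Let $\Phi_t=\sum_j\cosh(\eta e_{tj})$. For bounded $y$, $\cosh(x+y)\le\cosh x+y\sinh x+Cy^2\cosh x$. Step 1 then gives $E(\Phi_t\mid\mathcal F_{t-1})\le\exp(C\eta^2)\Phi_{t-1}$. Hence $E(\Phi_n)\le p\exp(Cn\eta^2)$, and Markov's inequality gives $|e_n|_\infty=O_p(n\eta)$.

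   Each coordinate of the martingale $L=\sum_{t\le n}\{y_t-E(y_t\mid\mathcal F_{t-1})\}$ satisfies $E\{\exp(\pm\eta L_j)\}\le\exp(Cn\eta^2)$, by the same increment bounds. So $|L|_\infty=O_p(n\eta)$ as well. Since $\hat M-Q\bar\rho=(e_n-L)/n$, we obtain $|\hat M-Q\bar\rho|_\infty=O_p(\eta)$.

3. *The second half.* Apply (13) to observations $n+1,\dots,T$, with $\bar\rho$ in place of $\hat\rho$. The vector $\bar\rho$ is independent of these observations, and $|\bar\rho|_2\le K^2$. By (12) and Step 2, $|\hat M-\hat Q\bar\rho|_\infty=O_p(\eta)$. Lemma 4 makes the third term $O_p(\eta r_\gamma^\kappa)=o_p(N^{-1/2})$. The last two terms have conditional mean zero and variance $O(1/T)$. ∎

## D Proof of Theorem 3

*Proof.* We construct the populations, expand $\hat\rho$, and evaluate the bias.

1. *The populations.* For $\ell\ge q$, put
$$n_\ell=4^{\ell!},\qquad k_\ell=n_\ell^{1-1/q},\qquad c_\ell=1/n_{\ell-1}=n_\ell^{-1/\ell}.$$
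   Each $k_\ell$ is a power of four. The covariate $X$ consists of independent uniform variables $\eta,\sigma_q,\sigma_{q+1},\dots\in\{-1,1\}$ and $j_\ell\in\{0,1\}^{\log_2k_\ell}$, $\ell\ge q$.

   Split $j_\ell$ into halves $(j',j'')$ and put $\varphi_\ell=(-1)^{j'\cdot j''}$. Every Walsh coefficient of this classical bent function is $\pm k_\ell^{-1/2}$. Let
$$w=(1+\eta/2)^{1/2},\qquad \psi_\ell=(\sqrt3/2)\,\sigma_\ell\,\eta\,\varphi_\ell/w .$$

   Block $\ell$ consists of the $k_\ell$ functions $\sigma_\ell w\chi(j_\ell)$. List the dictionary as $1$, block $q$, $\psi_q$, block $q+1$, $\psi_{q+1}$, and so on. It is uniformly bounded. It is orthonormal because $E(w^2)=1$, $E(w^{-2})=4/3$ and $E(\eta)=0$. Define
$$\gamma_0=\sum_{\ell\ge q}2^{-\ell}\psi_\ell,\qquad \alpha_0=1+\sum_{\ell\ge q}c_\ell\,\sigma_\ell\,w\,\varphi_\ell ,$$
   and let the noise be independent and standard normal. Then $\alpha_0\in[1/2,3/2]$ is a density ratio and $\theta_0=0$.

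   At $N=T=n_\ell$, stop the dictionary at the end of block $\ell$. Then $p\sim k_\ell$, and the nonzero entries of $\beta$ decay geometrically. Also $D=\sum_{l\ge\ell}2^{-l}\psi_l$ and $\|\alpha_0-\alpha_N\|_2\le2c_{\ell+1}=2/N$.

   The vectors $b(X_t)$ have identity second moment matrix and squared length at most $Cp$. The matrix Bernstein inequality (Tropp, 2012) therefore gives $\|\hat Q-I\|_{\rm op}=O_p(\varrho)$, where $\varrho=\{p\ln(p)/N\}^{1/2}=N^{-1/(2q)+o(1)}$. This proves a). Part c) follows from Lemma 4 and (14), since $\kappa$ may be taken arbitrarily close to one.

2. *Expansion of $\hat\rho$.* Write $r=r_\alpha=N^{-1/2+o(1)}$, and let $\mathcal S$ denote coordinatewise soft thresholding at level $r$. The support $A$ of $M$ consists of the constant and the blocks. The smallest magnitude on $A$ is $c_\ell k_\ell^{-1/2}=N^{-1/2+1/(2q)+o(1)}$, which is of larger order than $r$. So $\rho^\circ=\mathcal S(M)$ gives the bounded function
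$$\alpha^\circ=b^\top\rho^\circ=1-r+\sum_{l=q}^\ell(c_l-rk_l^{1/2})\sigma_lw\varphi_l .$$

   Let $e=\hat M-M-(\hat Q-I)\rho^\circ$. By (12), $|e|_\infty=O_p(\varepsilon_N)=o_p(r)$. Hence, with probability tending to one, $\tilde\rho=\mathcal S(M+e)$ equals $\rho^\circ+e_A$, and $|e_A|_2=O_p(\varrho)$.

   The first-order condition for $\hat\rho$ reads $\hat\rho=\mathcal S\{\hat M-(\hat Q-I)\hat\rho\}$. Since $\mathcal S$ is 1-Lipschitz,
$$|\hat\rho-\tilde\rho|_2\le\|\hat Q-I\|_{\rm op}(|\hat\rho-\tilde\rho|_2+|e_A|_2).$$
   Thus $|\hat\rho-\tilde\rho|_2=O_p(\varrho^2)$. In particular $\hat\rho^\top\hat Q\hat\rho=O_p(1)$, so the fourth term of (13) is $O_p(N^{-1/2})$. The third is $O_p(rr_\gamma^\kappa)=o_p(N^{-1/2})$.

   For the fifth term, (12) gives $|\hat g|_2=O_p(\varrho)$. The average $\hat g^\top\rho^\circ$ has mean zero and variance $O(1/N)$. Given the training sample, $\hat g_A^\top(\hat M-M)$ has mean zero and variance at most $2|\hat g|_2^2/N$. Therefore
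$$\hat\theta-\theta_0=-\hat g_A^\top(\hat Q-I)\rho^\circ+O_p(N^{-1/2}+\varrho^3).\tag{16}$$

3. *The bias.* Write $\hat g_A^\top(\hat Q-I)\rho^\circ=N^{-2}\sum_{t,t'}x_t^\top y_{t'}$, where
$$x_t=D(X_t)b_A(X_t),\qquad y_t=\alpha^\circ(X_t)b_A(X_t)-\rho^\circ .$$
   Both vectors have mean zero, covariance matrices of bounded operator norm, and squared length at most $Cp$. The terms with $t\ne t'$ thus contribute $O_p(p^{1/2}/N)$. The diagonal contributes $N^{-1}E(x_1^\top y_1)+O_p(pN^{-3/2})$.

   With $k'=\sum_{l=q}^{\ell}k_l$, we have $|b_A|_2^2=1+k'w^2$. Since $E(D\alpha^\circ)=0$ and $E(\eta w^2)=1/2$,
$$E(x_1^\top y_1)=k'E(D\alpha^\circ w^2)=\frac{\sqrt3}4\,k'\,2^{-\ell}(c_\ell-rk_\ell^{1/2}).$$
   Now $k'\sim N^{1-1/q}$, $rk_\ell^{1/2}=o(c_\ell)$ and $2^{-\ell}c_\ell=N^{-o(1)}$. As $q\ge3$ and $\varrho^3=N^{-3/(2q)+o(1)}$, all the remainders are of smaller order. Equation (16) becomes
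$$\hat\theta-\theta_0=-\{\sqrt3/4+o_p(1)\}\,2^{-\ell}c_\ell\,N^{-1/q},$$
   which proves b). ∎
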